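# ACTION AT A DISTANCE IN CONTINUOUS WARDROP EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baillon and Carlier identified the continuous limit of Wardrop equilibria on dense cartesian networks. If only the marginals of the demand are given, this limit reduces to an elliptic equation. We measure how far from local it remains when the transport plan is prescribed, in a convex planar domain. For power congestion and every nonzero smooth plan whose trips begin and end in an interior rectangle, we construct free-flow times and two distant districts such that tolls in the first produce any small compactly supported circulation in the second, and change nothing elsewhere. In this example, if the districts share $K$ real unknowns depending continuously on $C^r$ tolls, the best possible error on the optimal cost is of order $K^{-r}$. On the network of mesh $\varepsilon$, an exact convex local reformulation of the dual functional needs on average of the order of $1/\varepsilon$ unknowns per node for any discretized plan with a nonzero density. One unknown per node suffices in the long-term variant.

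*Key words and phrases.* Wardrop equilibria, traffic congestion, nonlocality, domain decomposition, lower bounds.

## 1. Introduction

Wardrop equilibria of a congested network minimize the convex functional of Beckmann, McGuire and Winsten [4]. The primal problem is posed on paths, and the dual problem contains all the shortest travelling times. Baillon and Carlier [3] asked whether these difficulties become milder when the network is very dense. They computed the Γ-limit of the dual problem on cartesian grids and obtained an anisotropic version of the model of Carlier, Jimenez and Santambrogio [7]. Hatchi [10] extended this to more general networks.

In the *long-term* problem, where only supply and demand are fixed, the limit is indeed simple. It amounts to one degenerate elliptic equation, by results of Brasco, Carlier and Santambrogio [6], Brasco and Carlier [5] and Hatchi [11]. For the *short-term* problem, where the transport plan is prescribed, we know of neither such a reduction nor an obstruction to it.

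This paper provides an obstruction and measures its size. We take power congestion and any nonzero smooth plan whose trips begin and end in a rectangle inside the domain. For suitable free-flow times, a toll levied in a district $A$ can then impose an arbitrary small stream function on the traffic of a distant district $B$. Outside $A\cup B$, flows and travelling speeds stay exactly the same. A function of two variables is thus transmitted across a region where nothing is seen to happen. We deduce the exact order of the error made in this example by the best decomposition with $K$ interface unknowns. We also treat exact convex local reformulations on the network itself, for general plans. When origins and destinations have disjoint supports, we obtain the exact asymptotic number of unknowns per node.

For a single commodity, the decay of perturbations with distance was studied by Rebeschini and Tatikonda [14] and, for linear flows on the square grid, by Strake et al. [16]. Krauthgamer and Mosenzon [12] showed that multicommodity flows resist exact compression into small networks, which is a different measure of complexity.

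Several of our tools are borrowed. Comparing monotone routes through the curl of the metric is done by Silva, Altman, Bernhard and Debbah [15]. Counting the real numbers that two parties must share goes back to Mount and Reiter [13] and Abelson [2], and we use the Borsuk–Ulam theorem as DeVore, Howard and Micchelli [8] do. Our discrete construction is related to the grids of Gavoille et al. [9] and the mirrored grids of Abboud and Dahlgaard [1], which concern the storage and updating of distances.

Section 2 describes the models, and section 3 states the results. The example is built in section 4, and the lower bounds are proved in section 5. Section 6 shows that neither the example nor the discrete lower bound has a long-term counterpart.

## 2. The discrete and continuous models

Throughout, $\Omega\subset\mathbb R^2$ is a bounded convex domain with smooth boundary, and $v_1,\dots,v_4$ are the unit vectors pointing east, north, west and south. Rectangles have sides parallel to the axes.

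### 2.1. The network and its local formulations

The nodes are the points of $\Omega_\varepsilon=\varepsilon\mathbb Z^2\cap\overline\Omega$, and neighbors are joined by two opposite arcs. We take $\varepsilon$ small, so that any two nodes are joined by a path of $O(1/\varepsilon)$ arcs. A metric $\xi\ge0$ has one component per arc, and $T^\varepsilon_\xi(o,d)$ is the least sum of $\xi$ along a path from $o$ to $d$. For a plan $\gamma^\varepsilon$, the dual functional of [3] is

$$J^\varepsilon(\xi)=\varepsilon^2\sum_{x,i}H_i(x,\xi_i(x))-\varepsilon\sum_{o,d}\gamma^\varepsilon(o,d)\,T^\varepsilon_\xi(o,d).\tag{2.1}$$

We only need the functions $H_i(x,\cdot)$ to be finite and convex on $\mathbb R_+$.

**Definition 2.1.** *A local formulation attaches an unknown $U(x)\in\mathbb R^{k(x)}$ to each node so that*

$$J^\varepsilon(\xi)=\inf_U\sum_P F_P(\xi,U)\qquad\text{for every }\xi\ge0.$$

*Here $P$ ranges over the closed lattice cells. Each $F_P$ is convex, takes values in $\mathbb R\cup\{+\infty\}$, and depends only on $\xi$ on the sides of $P$ and on $U$ at its corners. We denote by $\nu_\varepsilon$ the least possible average of $k(x)$ over $\Omega_\varepsilon$.*

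### 2.2. The continuous problem with tolls

Let $\gamma$ be a finite nonnegative measure on $\overline\Omega\times\overline\Omega$. For a continuous $\xi=(\xi_1,\dots,\xi_4)$ and a Lipschitz path $\sigma$ in $\overline\Omega$, put

$$L_\xi(\sigma)=\sum_{i=1}^4\int_0^1\xi_i(\sigma)\,(\dot\sigma\cdot v_i)_+ .$$

A measure $Q$ on paths has a flow $m$, defined by $\int\xi\cdot dm=\int L_\xi\,dQ$. Fix $q\in(1,2)$ and $p=q/(q-1)$. A flow is *admissible* if it belongs to $L^q$ and comes from some $Q$ whose endpoints have law $\gamma$.

The congestion functions are $a_i+h_i+g(m_i)$, where $g(m)=m^{q-1}$. The free-flow times $a_i\ge3$ are continuous, and so is the *toll* $h$, which may have either sign and satisfies $\|h\|_\infty\le2$. Set

$$V(h)=\min_{m\text{ admissible}}\ \sum_{i=1}^4\int_\Omega\Big((a_i+h_i)m_i+\frac{m_i^q}{q}\Big).\tag{2.2}$$

By [3, Theorem 5.1], the minimum is attained as soon as an admissible flow exists. By strict convexity, the minimizer $m^h$ is unique.

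Suppose that an admissible flow $m$ is continuous and is carried by geodesics of $\xi=a+h+g(m)$. Then $\int\xi\cdot(m'-m)\ge0$ for every admissible $m'$, so $m=m^h$ by convexity. This is Wardrop's condition.

### 2.3. Splittings

The following notion describes two subproblems which have their own data $x,x'$ and their own unknowns $y,y'$, and which share $K$ real unknowns.

**Definition 2.2.** *Let $X,X'$ be metric spaces and let $W:X\times X'\to\mathbb R$ be continuous. A $(K,\eta)$-splitting of $W$ is a pair of functions $F(x,y,z)$, $F'(x',y',z)$ with values in $\mathbb R\cup\{+\infty\}$, where $y,y'$ range over arbitrary sets and $z\in\mathbb R^K$, such that:*

1. *$F(x,y,z)+F'(x',y',z)\ge W(x,x')-\eta$ for all values of the variables;*
2. *there is a continuous $\bar z:X\times X'\to\mathbb R^K$ such that, for every $(x,x')$, this sum is at most $W(x,x')+\eta$ for $z=\bar z(x,x')$ and some $y,y'$.*

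For convex schemes, the continuity requirement is automatic.

**Lemma 2.3.** *Let $y,y'$ range over vector spaces and assume $|\inf_{y,y',z}(F+F')-W|\le\eta$. Then $F,F'$ form a $(K,\eta')$-splitting for every $\eta'>\eta$ in each of the following cases:*

1. *$F,F'$ are convex in the unknowns and upper semicontinuous in the data;*
2. *$X,X'$ are compact finite-dimensional cubes and $F,F'$ are jointly convex.*

*Proof.* In the first case, unknowns giving a value less than $W+\eta'$ at one point of $X\times X'$ do so on a neighborhood. We combine these choices by a partition of unity. In the second case, we take near-minimizers at the vertices of a fine triangulation of $X\times X'$ and interpolate them affinely. Convexity and the uniform continuity of $W$ give the bound. □

## 3. The nonlocality results

### 3.1. Action at a distance

We write points as $(x,y)$ and trips as $(s,u)\to(t,w)$. A trip is *northeast* if $s<t$ and $u<w$. We assume that

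$$\gamma\text{ has a nonzero density }f\in C_c^\infty(R\times R)\text{ for some open rectangle }R\subset\Omega.\tag{3.1}$$

We orient the axes so that $f$ is positive at some northeast trip, and put $\nabla^\perp\psi=(\partial_y\psi,-\partial_x\psi,0,0)$.

**Theorem 3.1.** *Under assumption (3.1), there exist continuous free-flow times $a$, an open parallelogram $A$ and an open square $B$ with the following properties. The sets $\overline A,\overline B\subset R$ are strictly separated by a vertical line, and $a$ and $m^0$ are smooth near $\overline B$. For every integer $r\ge1$ there are $c,C>0$ such that, whenever $0<\ell\le1$, $0<\lambda\le c\ell^2$ and*

$$\psi\in C_c^{r+2}(B),\qquad |D^j\psi|\le\lambda\ell^{-j}\quad(0\le j\le r+2),$$

*there is a toll $h=h[\psi]\in C^r_c(A,\mathbb R^4)$ with $|D^jh|\le C\lambda\ell^{-j-1}$ for $0\le j\le r$ and*

$$m^h=m^0+\nabla^\perp\psi\ \text{ in }B,\qquad m^h=m^0\ \text{ in }\Omega\setminus(A\cup B).\tag{3.2}$$

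*The map $\psi\mapsto h[\psi]$ is continuous from $C^2$ to $C^0$.*

**Remark 3.2.** If $\psi$ oscillates with amplitude $\lambda$ at wavelength $\ell$, the response in $B$ is at least a fixed multiple of $\|h\|_\infty$, however small $\ell$ is. Singularities are transmitted too. A small $\psi\in C^{r+2}_c\setminus C^{r+3}$ gives a flow which is not $C^{r+2}$ in $B$, although it is smooth near $\partial B$ and the data are smooth near $\overline B$.

### 3.2. The cost of separating the two districts

Let $X_A$ and $X_B$ be the unit balls of $C_c^r(A,\mathbb R^4)$ and $C_c^r(B,\mathbb R^4)$, equipped with the uniform distance. Let $\eta_K$ be the infimum of those $\eta$ for which $(h,h')\mapsto V(h+h')$ has a $(K,\eta)$-splitting on $X_A\times X_B$.

**Theorem 3.3.** *For the data of Theorem 3.1 and every integer $r\ge1$, there are $c,C>0$ such that*

$$cK^{-r}\le\eta_K\le CK^{-r}\qquad\text{for all }K\ge1.$$

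*Moreover, every continuous map $X_A\to\mathbb R^K$ takes the same value at two tolls whose equilibrium flows agree outside $A\cup B$ and are at distance at least $cK^{-r/2}$ in $L^2(B)$.*

The upper bound is obtained by exchanging the two tolls at resolution $K^{-1/2}$. Up to a constant, no use of traces or fluxes on the interface does better than handing over a map of the whole district.

### 3.3. Local formulations on the network

Assume that $\gamma$ is concentrated on $\Omega\times\Omega$. Its *hub number* $\tau\in\mathbb N\cup\{\infty\}$ is the least value of $\#O+\#D$ such that $\gamma$-almost every trip $(o,d)$ with $o\ne d$ has $o\in O$ or $d\in D$. The *projected plan* is the image of $\gamma$ obtained by moving both ends of each trip to nearest nodes.

**Theorem 3.4.** *Let $\gamma$ be concentrated on $\Omega\times\Omega$, and let $\gamma^\varepsilon$ converge weakly star to $\gamma$.*

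1. *One has $\liminf_{\varepsilon\to0}\nu_\varepsilon\ge\tau/3$. If the marginals of $\gamma$ have disjoint supports, then $\liminf_{\varepsilon\to0}\nu_\varepsilon\ge\tau$.*
2. *One has $\nu_\varepsilon\le C/\varepsilon$. For the projected plans, also $\nu_\varepsilon\le\tau$.*
3. *If $\gamma$ has a nonzero absolutely continuous part, the projected plans satisfy $\nu_\varepsilon\ge c/\varepsilon$ for some $c>0$ and all small $\varepsilon$.*

For projected plans, $\nu_\varepsilon$ therefore stays bounded if and only if there are finitely many hubs, and it tends to $\tau$ when the supports are disjoint.

## 4. Proof of Theorem 3.1

Some northeast travellers will go north, turn east in $A$, and turn north again in $B$. The toll makes them exchange the heights at which they cross from $A$ to $B$. The load on each horizontal street between the districts is preserved, but the turning points in $B$ move.

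### 4.1. The reference configuration

**Lemma 4.1.** *Assume $|\nabla\xi_i|\le\Lambda$ and $\xi_i\ge2\Lambda\operatorname{diam}\Omega$ on $\overline\Omega$ for all $i$. Let $o,d$ span a possibly degenerate rectangle contained in $\overline\Omega$. Then every path from $o$ to $d$ is at least as long, for $L_\xi$, as some path from $o$ to $d$ with monotone coordinates.*

*Proof.* By symmetry, let $\sigma=(X,Y)$ join $(s,u)$ to $(t,w)$ with $s\le t$ and $u\le w$. Put $\beta=\int(\dot X_-+\dot Y_-)$. Let $\tilde X(\theta)=\min(t,\max_{[0,\theta]}X)$, and define $\tilde Y$ likewise. The path $\tilde\sigma=(\tilde X,\tilde Y)$ has the same ends as $\sigma$, and

$$|\tilde\sigma-\sigma|\le\beta,\qquad 0\le\dot{\tilde X}\le\dot X_+,\qquad 0\le\dot{\tilde Y}\le\dot Y_+.$$

Replacing $\sigma$ by $\tilde\sigma$ increases the cost of the eastward and northward motion by at most $\Lambda\beta(t-s+w-u)$. It removes the remaining motion, which costs at least $2\Lambda\beta\operatorname{diam}\Omega$. □

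Every traveller who is not northeast is assigned the route with one turn whose vertical leg has abscissa $\min(s,t)$. The resulting flows are smooth, since they are integrals of $f$ over orthants depending affinely on $(x,y)$. These travellers account for all of the westward and southward flows $m_3^0,m_4^0$. Near every point of a dense open set $\mathcal O$, each of these two flows is either positive or identically zero.

Put

$$\rho(s,t,y)=\iint_{u<y<w}f(s,u,t,w)\,du\,dw .$$

Choose $s_0<t_0$ and $y_0$ such that $\rho(s_0,t_0,y_0)>0$ and $(t_0,y_0)\in\mathcal O$. After a translation, $s_0=-t_0$ and $y_0=0$. At height $y$ we use the reflection

$$x^*=-x-2y,$$

which exchanges the half-planes $P_\pm=\{\pm(x+y)\ge0\}$.

A northeast traveller is assigned the route which, at each height $y\in(u,w)$, has abscissa $s$ if $s<t^*$ and abscissa $t$ if $s>t^*$. These travellers contribute to $m_2^0(x,y)$ the amount

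$$\int_x^{x^*}\rho(x,t,y)\,dt\ \text{ on }P_-,\qquad\int_{x^*}^x\rho(s,x,y)\,ds\ \text{ on }P_+.$$

Their contribution to $m_1^0(x,y)$ is

$$2\int_{\max(x,x^*)}^\infty\rho(t^*,t,y)\,dt+\iint_{s<x<t}\Big(1_{s>t^*}\int_y^\infty f(s,y,t,w)\,dw+1_{s<t^*}\int_{-\infty}^yf(s,u,t,y)\,du\Big)ds\,dt .$$

The total flow $m^0$ is therefore continuous, and smooth on each of $P_\pm$ up to the boundary. The formulas also show that $m^0_1$ and $m^0_2$ are positive at $(\pm t_0,0)$.

Let $B$ be an open square centered at $(t_0,0)$, and let $A=\{(x^*,y):(x,y)\in B\}$. We take $B$ so small that:

- $\overline B\subset R\cap\{x>0,\ x+y>0\}$ and $\overline A\subset R\cap\{x<0,\ x+y<0\}$;
- $m_1^0,m_2^0>0$ on $\overline A\cup\overline B$, and $g(m^0)$ is smooth near $\overline B$;
- $\rho(t^*,t,y)>0$ for $(t,y)\in\overline B$.

With $b=1+2\max_{\overline\Omega}|x+y|$, define

$$\xi^0=\big(L,\ L-(x+y)^2,\ L+by,\ L+2bx\big),\qquad a=\xi^0-g(m^0).\tag{4.1}$$

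The flow $m^0$ does not depend on $L$. We may thus fix $L$ so large that $a_i\ge3$ and $\xi_i^0\ge1+2(2b+1)\operatorname{diam}\Omega$ on $\overline\Omega$. The case $\psi=0$ of what follows shows that $m^0$ is the equilibrium flow without toll.

### 4.2. The perturbed metric

Let $\psi$ be as in the theorem, and put $\mu=\lambda/\ell\le c\ell$. We say that a function is $O_n(\theta)$ if it is $C^n$ and its derivatives of order $j\le n$ are bounded by $C\theta\ell^{-j}$. The constants $C$ do not depend on $\psi$, $\lambda$, $\ell$, or on $c$ once $c$ is small.

After a dilation by $1/\ell$, these are ordinary $C^n$ bounds. The chain rule and the inverse function theorem then give the following rules.

- Products multiply the bounds.
- A fixed smooth function of the position and of an $O_n(\mu)$ quantity, which vanishes with that quantity, is $O_n(\mu)$.
- A substitution $x\mapsto x^*+O_n(\mu)$, with $n\ge1$, preserves the classes $O_n$, and its inverse has the same form.

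Define $S(t,y)=t^*$ outside $B$. In $B$, let $S(t,y)$ be the solution close to $t^*$ of

$$\int_{t^*}^{S(t,y)}\rho(s,t,y)\,ds=\partial_x\psi(t,y).\tag{4.2}$$

Then $S-t^*$ is $O_{r+1}(\mu)$ and vanishes outside $\operatorname{supp}\psi$. For small $c$, we get $\partial_tS<0$ and $\partial_yS<0$. Let $T(\cdot,y)$ be the inverse of $S(\cdot,y)$. Then $T(x,y)-x^*$ is $O_{r+1}(\mu)$ and vanishes unless $(x^*,y)\in\operatorname{supp}\psi$.

We set $\xi=\xi^0+(\zeta_1,\zeta_2,0,0)$. On $P_+$, the perturbation is dictated by (3.2):

$$\zeta_1=g(m_1^0+\partial_y\psi)-g(m_1^0),\qquad\zeta_2=g(m_2^0-\partial_x\psi)-g(m_2^0).\tag{4.3}$$

These functions are $O_{r+1}(\mu)$. On $P_-$, writing $T=T(x,y)$, we put

$$\begin{aligned}\zeta_1(x,y)&=-\zeta_1(x^*,y),\\ \zeta_2(x,y)&=\xi_2^0(T,y)-\xi_2^0(x^*,y)+\zeta_2(T,y)-2\zeta_1(x^*,y)-\int_{x^*}^{T}\partial_y\zeta_1(t,y)\,dt .\end{aligned}\tag{4.4}$$

The right-hand sides involve only points of $P_+$, and they have compact support in $A$. The integral is $O_r(\mu^2/\ell)$, and the other terms are $O_r(\mu)$. Hence $\zeta=O_r(\mu)$. In particular $\|\zeta\|_{C^1}\le Cc\le1$ for small $c$.

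**Lemma 4.2.** *Let a trip begin and end in $R$. If it is not northeast, its reference route is a geodesic of $\xi$. If it is northeast, a geodesic is given by the route which, at each height $y\in(u,w)$, has abscissa $s$ if $s<S(t,y)$ and abscissa $t$ if $s>S(t,y)$.*

*Proof.* By Lemma 4.1, it suffices to compare monotone paths $\sigma=(X,Y)$. Subtract from the length element the differential of a primitive in $x$ of its horizontal part. This writes $L_\xi(\sigma)$ as a function of the endpoints plus $\int\kappa(\sigma)|\dot Y|$. For trips heading northwest, southeast and southwest, $\partial_x\kappa$ equals respectively

$$\partial_x\xi_2+\partial_y\xi_3,\qquad\partial_x\xi_4+\partial_y\xi_1,\qquad\partial_x\xi_4-\partial_y\xi_3 .$$

All three are nonnegative by (4.1) and the choice of $b$. It is therefore optimal to move vertically at the smallest abscissa.

For northeast trips, take

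$$\phi(x,y)=-\int_{\max(x,x^*)}^\infty\zeta_1(t,y)\,dt,\qquad\kappa=\xi_2-\partial_y\phi .$$

Near the line $x+y=0$, the function $\phi$ depends on $y$ alone. It is thus $C^1$ everywhere, and $\xi_1=L+\partial_x\phi$. For $x+y>0$ and small $c$,

$$\partial_x\kappa=-2(x+y)+\partial_x\zeta_2-\partial_y\zeta_1<0,$$

because $x+y$ is bounded away from zero on $B$. On $P_-$ we have

$$\partial_y\phi=-2\zeta_1(x^*,y)-\int_{x^*}^\infty\partial_y\zeta_1(t,y)\,dt,\qquad \xi_2^0(x,y)=\xi_2^0(x^*,y).$$

The second line of (4.4) therefore says precisely that

$$\kappa(x,y)=\kappa(T(x,y),y)\quad\text{on }P_-.\tag{4.5}$$

Consequently $\kappa(\cdot,y)$ increases up to $x=-y$ and decreases afterwards. Its minimum over $[s,t]$ is attained at $s$ if $s<S(t,y)$, and at $t$ if $s>S(t,y)$. Indeed, for $s\le-y\le t$ this follows from (4.5). If $t<-y$, then $\kappa$ increases on $[s,t]$ and $S(t,y)>-y>s$. If $s>-y$, then $\kappa$ decreases on $[s,t]$ and $S(t,y)<-y<s$.

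Since $S$ decreases in $y$, these minimizing abscissae form a monotone route with a single horizontal leg. This route minimizes $\kappa$ at every height, so it is a geodesic. □

### 4.3. The perturbed flow and the toll

Let $m$ be the flow generated by the routes of Lemma 4.2. Define $\Psi=\psi$ on $P_+$, and

$$\Psi(x,y)=\psi(x^*,y)+\int_{x^*}^{T(x,y)}\!\!\int_x^{S(t,y)}\rho(s,t,y)\,ds\,dt\quad\text{on }P_-.\tag{4.6}$$

Then $\Psi$ has compact support in $A\cup B$. If we parametrize both integrals over $[0,1]$, both oriented lengths are $O_{r+1}(\mu)$. Since $\mu^2\le c\lambda$, we obtain $\Psi=O_{r+1}(\lambda)$.

**Lemma 4.3.** *One has $m=m^0+\nabla^\perp\Psi$.*

*Proof.* Only northeast routes have changed, so $m_3=m_3^0$ and $m_4=m_4^0$. The function

$$\chi(s,t,y)=1_{s<S(t,y)}-1_{s<t^*}=1_{t<T(s,y)}-1_{t<s^*}$$

vanishes unless $(s,y)\in A$ and $(t,y)\in B$. For every continuous $\varphi$,

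$$\int\varphi\,d(m_2-m_2^0)=\iiint\big(\varphi(s,y)-\varphi(t,y)\big)\,\chi\,\rho\,ds\,dt\,dy .$$

By (4.2), $m_2-m_2^0$ equals $-\partial_x\psi$ on $P_+$. On $P_-$ it equals $\int_{x^*}^T\rho(x,t,y)\,dt$. Differentiating (4.6) and using $S(T,y)=x$, we find on $P_-$

$$\partial_x\Psi=-(\partial_x\psi)(x^*,y)+\int_x^{S(x^*,y)}\rho(s,x^*,y)\,ds-\int_{x^*}^T\rho(x,t,y)\,dt .$$

The first two terms cancel by (4.2). Hence $m_2-m_2^0=-\partial_x\Psi$ everywhere.

The two families of routes have the same endpoints, so $\partial_x(m_1-m_1^0)+\partial_y(m_2-m_2^0)=0$ in distributions on $\mathbb R^2$. The compactly supported measure $m_1-m_1^0-\partial_y\Psi$ thus has zero derivative in $x$, and must vanish. □

*End of the proof of Theorem 3.1.* Put $h=\xi-\xi^0-g(m)+g(m^0)$. By (4.3), $h$ vanishes on $P_+$. On $P_-$ it has compact support in $A$. It is $O_r(\mu)$, because $m^0_1$ and $m^0_2$ are smooth and positive on $\overline A$. In particular $\|h\|_\infty\le2$ for small $c$.

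We have $\xi=a+h+g(m)$, and $m$ is carried by geodesics of $\xi$. Hence $m=m^h$, and Lemma 4.3 gives (3.2). The continuity of $\psi\mapsto h$ follows from formulas (4.2)–(4.4) and (4.6). □

**Remark 4.4.** The streets can be made identical by enlarging the plan. The functions $n_i=(\xi_i^0-3)^{p-1}-m_i^0$ are nonnegative and Lipschitz. For each chord of $\Omega$ parallel to $v_i$ and each level $\theta>0$, send a traveller in direction $v_i$ along every component of $\{n_i>\theta\}$ in the chord. Integration over chords and levels gives a family of trips with flow $(n_1,\dots,n_4)$, and its mass is finite by the coarea formula.

By Lemma 4.1, these segments are geodesics of all the metrics above. The proof then applies to the enlarged plan with $a\equiv3$, the flow $m^0$ being replaced by $m^0+n$.

## 5. Proof of the lower bounds

### 5.1. Exchanging half of the data

**Lemma 5.1.** *Let $W$ have a $(K,\eta)$-splitting, and let $\omega\mapsto(x_\omega,x'_\omega)$ be continuous on a sphere of dimension at least $K$. Then for some $\omega$,*

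$$\Delta(\omega):=W(x_\omega,x'_{-\omega})+W(x_{-\omega},x'_\omega)-W(x_\omega,x'_\omega)-W(x_{-\omega},x'_{-\omega})\le4\eta .$$

*Proof.* By the Borsuk–Ulam theorem, $\omega\mapsto\bar z(x_\omega,x'_\omega)$ takes the same value at two antipodal points. Add the two upper bounds that Definition 2.2 gives at these points. Regroup the four terms crosswise, and apply the lower bound to each new pair. □

### 5.2. The continuous problem

**Lemma 5.2.** *If $h$ and $h+k$ are tolls, then*

$$-C\|k\|_\infty^2\le V(h+k)-V(h)-\int_\Omega k\cdot m^h\le0 .$$

*Proof.* The upper bound follows by using $m^h$ as a competitor. Put $\theta_i=g(m_i^h)$. Comparison with $m^0$ in (2.2) bounds $\theta$ in $L^p$, uniformly in $h$. Optimality of $m^h$ gives $\int(a+h+\theta)\cdot(m-m^h)\ge0$ for $m=m^{h+k}$. The middle expression in the statement is therefore at least

$$\sum_i\int_\Omega\Big(\frac{m_i^q-(m_i^h)^q}q-(\theta_i-k_i)(m_i-m_i^h)\Big)\ge\sum_i\int_\Omega\Big(\frac{\theta_i^p-(\theta_i-k_i)_+^p}p-k_i\theta_i^{p-1}\Big),$$

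where we used Young's inequality. Since $p>2$, Taylor's formula bounds the last integrand below by $-C(1+\theta_i)^{p-2}k_i^2$. □

*Proof of Theorem 3.3.*

**Step 1: a sphere of stream functions.** Choose $2K$ disjoint squares $z_j+(0,\ell)^2$ in $B$, with $\ell\le1$ a fixed small multiple of $K^{-1/2}$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ with $|D^j\varphi|\le1$ for $j\le r+2$.

Identify the sphere $\mathbb S^K$ with the unit sphere of the polynomials of degree at most $K$. Each $\omega\in\mathbb S^K$ is nonzero at $K$ or more of the points $1,\dots,2K$. By compactness, there is $\delta>0$ such that, for every $\omega$, one has $|\omega(j)|\ge\delta$ at $K$ or more of them. Let $\alpha_j(\omega)$ be the projection of $\omega(j)/\delta$ onto $[-1,1]$, and set

$$\psi_\omega=\lambda\sum_{j=1}^{2K}\alpha_j(\omega)\,\varphi\Big(\frac{\cdot-z_j}\ell\Big),\qquad\lambda=c_1\ell^{r+1}.$$

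This family is odd and continuous in $\omega$, and

$$\|\nabla\psi_\omega\|_\infty\le C\ell^r,\qquad\|\nabla\psi_\omega\|_{L^2}^2\ge c\,\ell^{2r}.\tag{5.1}$$

For small $c_1$, Theorem 3.1 applies and gives $h_\omega=h[\psi_\omega]\in X_A$. The flows associated with $h_\omega$ and $h_{-\omega}$ differ by $2\nabla^\perp\psi_\omega$ outside $A$. The last assertion of the theorem now follows from (5.1) and the Borsuk–Ulam theorem.

**Step 2: the lower bound.** Put $h'_\omega=-\theta\nabla^\perp\psi_\omega$, which belongs to $X_B$ for a small constant $\theta>0$. Lemma 5.2 and (3.2) give

$$V(h_\omega+h'_{-\omega})-V(h_\omega+h'_\omega)\ge2\theta\int_B\nabla^\perp\psi_\omega\cdot(m^0+\nabla^\perp\psi_\omega)-C\theta^2\ell^{2r}.$$

Add the same inequality for $-\omega$. The terms containing $m^0$ cancel, and (5.1) yields $\Delta(\omega)\ge(4c\theta-2C\theta^2)\ell^{2r}$ for all $\omega$. Fixing $\theta$ small, we obtain $\eta_K\ge cK^{-r}$ from Lemma 5.1.

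**Step 3: the upper bound.** Since $V$ is bounded, we may assume that $K$ is large. Let $\Pi$ be continuous piecewise polynomial interpolation, of degree $r$ in each variable, on a square mesh of size $CK^{-1/2}$. For suitable $C$, the pair $\bar z(h,h')=(\Pi h,\Pi h')$ consists of at most $K$ numbers. The interpolation errors are $O(K^{-r/2})$ in the uniform norm.

For $z=(k,k')\in\Pi X_A\times\Pi X_B$, put

$$F(h,z)=V(h+k')-V(k+k')\ \text{ if }k=\Pi h,\qquad F'(h',z)=V(k+h')\ \text{ if }k'=\Pi h'.$$

Give $F$ and $F'$ the value $+\infty$ in all other cases. Their sum is finite only at $z=\bar z(h,h')$. There we expand $F+F'-V(h+h')$ about $k+k'$ by Lemma 5.2. The constant and linear terms cancel, and the remainder is $O(K^{-r})$. □

The splitting of Step 3 is not claimed to be convex.

### 5.3. The discrete problem

A *$(k,n)$-ladder* consists of:

- a lattice rectangle $Z$ of the network with $n+1$ rows, and $2k$ of its columns, with abscissae $s_k<\dots<s_1<t_1<\dots<t_k$;
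- $k$ trips $(o_j,d_j)$ with $\gamma^\varepsilon(o_j,d_j)>0$;
- $2k$ simple, pairwise node-disjoint access paths, from $o_j$ to the bottom of column $s_j$ and from the top of column $t_j$ to $d_j$, which meet $Z$ only at these nodes.

Nothing is assumed about the remaining trips.

**Lemma 5.3.** *If a $(k,n)$-ladder exists, every local formulation has at least $kn$ unknowns on each vertical lattice line strictly between $s_1$ and $t_1$.*

*Proof.* For $e,e'\in[-\frac13,\frac13]^{k\times n}$, define a metric as follows. It equals $1$ along the access paths and on the eastward arcs of $Z$. On the $l$-th northward arc of column $s_j$ it equals $k+1-j+e_{jl}$, and on that of column $t_j$ it equals $k+1-j+e'_{jl}$. All other arcs receive a constant so large that no shortest path from $o_j$ to $d_j$ uses them.

Such a path follows its two access paths and crosses $Z$ monotonically. The columns between $s_j$ and $t_j$ are more expensive than these two, so it goes from $s_j$ to $t_j$ along a single row. Thus

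$$T^\varepsilon_\xi(o_j,d_j)=\text{const}+\min_{0\le i\le n}\Big(\sum_{l\le i}e_{jl}+\sum_{l>i}e'_{jl}\Big).\tag{5.2}$$

Let $W(e,e')$ be the value of $J^\varepsilon$ at this metric, and let $K$ be the number of unknowns on the given line. Group the cells on each side of the line. By the second case of Lemma 2.3, $W$ has a $(K,\eta)$-splitting for every $\eta>0$.

Let $I(e,e')=\varepsilon\sum\gamma^\varepsilon T^\varepsilon_\xi$. This function is piecewise affine, so $e\mapsto I(e,e)$ is affine on some closed ball contained in the cube. Denote its center by $\bar e$ and its radius by $\delta$. For $|\omega|=\delta$, take $x_\omega=x'_\omega=\bar e+\omega$. The first sum in (2.1) is separable and does not contribute to $\Delta$. Hence

$$\Delta(\omega)=2I(\bar e,\bar e)-I(\bar e+\omega,\bar e-\omega)-I(\bar e-\omega,\bar e+\omega).$$

Every trip contributes a nonnegative amount to this expression, because $T^\varepsilon_\xi$ is concave in $\xi$. By (5.2), the trip $(o_j,d_j)$ contributes $\varepsilon\gamma^\varepsilon(o_j,d_j)$ times the oscillation in $i$ of $\sum_{l\le i}\omega_{jl}-\sum_{l>i}\omega_{jl}$. This oscillation is at least $2\max_l|\omega_{jl}|$.

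So $\Delta$ has a positive lower bound on a sphere of dimension $kn-1$. Lemma 5.1 forces $K\ge kn$. □

*Proof of Theorem 3.4.*

1. View the pairs $(o,d)\in\operatorname{supp}\gamma\cap(\Omega\times\Omega)$ with $o\ne d$ as the edges of a bipartite graph. König's theorem states that, if the maximal size of a matching is finite, it equals the minimal size of a vertex cover. Hence, for each finite $k'\le\tau$, there are $k'$ such pairs with distinct origins and distinct destinations.

   If the marginals have disjoint supports, all $2k'$ points are distinct. In general, the pairs form disjoint directed paths and cycles, so we can keep at least $k'/3$ of them with all endpoints distinct. It therefore suffices to prove $\liminf\nu_\varepsilon\ge k$, given $k$ pairs in the support with $2k$ distinct endpoints in $\Omega$.

   Let $x$ differ from the abscissae of these points, and let $\mathcal I$ be a compact subinterval of the open vertical chord of $\Omega$ at $x$. Take a thin rectangle $[x-\delta,x+\delta]\times\mathcal I\subset\Omega$ which avoids the points. Choose $k$ entrances on its bottom side to the left of $x$, and $k$ exits on its top side to the right of $x$.

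   Join these to the origins and destinations, in the order required for a ladder, by disjoint simple polygonal arcs in $\Omega$ with axis-parallel legs. This can be done one arc at a time, since an arc attached to the rectangle at only one end does not disconnect its complement.

   By weak convergence, each of the $k$ pairs is a limit of pairs charged by $\gamma^\varepsilon$. Round the picture to the lattice, prolong the arcs to these nearby pairs and erase loops. For small $\varepsilon$, this gives a $(k,n)$-ladder with $\varepsilon n\to|\mathcal I|$.

   Let $N_\varepsilon(x)$ be the number of unknowns of an optimal formulation on the line of abscissa $\varepsilon\lfloor x/\varepsilon\rfloor$. Since $\mathcal I$ is arbitrary, Lemma 5.3 shows that $\liminf\varepsilon N_\varepsilon(x)$ is at least $k$ times the length of the chord. Fatou's lemma gives

   $$\liminf_{\varepsilon\to0}\ \varepsilon^2\,\#\Omega_\varepsilon\,\nu_\varepsilon=\liminf_{\varepsilon\to0}\int\varepsilon N_\varepsilon(x)\,dx\ge k|\Omega|.$$

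   We conclude because $\varepsilon^2\#\Omega_\varepsilon\to|\Omega|$.

2. For a fixed origin $o$, the classical formulation by potentials reads

   $$-\varepsilon\sum_d\gamma^\varepsilon(o,d)T^\varepsilon_\xi(o,d)=\min_U\sum_d\gamma^\varepsilon(o,d)\big(U(o)-U(d)\big),$$

   under the constraints

   $$U(x+\varepsilon v_i)-U(x)\le\varepsilon\xi_i(x)\quad\text{on every arc.}\tag{5.3}$$

   This is local and has one unknown per node. The same holds for a fixed destination. Assigning each trip to one of its hubs gives $\nu_\varepsilon\le\tau$ for projected plans.

   For an arbitrary plan, carry a copy of each component of $\xi$ to one fixed node, by equality constraints along a path of $O(1/\varepsilon)$ arcs. Then evaluate the convex function $J^\varepsilon$ at that node. This uses $O(\varepsilon^{-3})$ unknowns in all.

3. Choose $(o,d)\in\Omega\times\Omega$ in the support of the absolutely continuous part, with $o$ and $d$ differing in both coordinates. By symmetry, assume that this trip is northeast. Take a northeast staircase in $\Omega$ whose first and last legs are vertical and contain $o$ and $d$, respectively, in their interiors.

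   Fix $\delta>0$ such that $20\delta$ is less than the length of every leg, the distances from $o$ and $d$ to the ends of their legs, and the distance from the staircase to $\partial\Omega$. Round the staircase to a lattice path $\Sigma$. Let $Z$ consist of the nodes within $5\delta$, in the maximum norm, of one fixed horizontal leg of $\Sigma$.

   Consider the trips charged by $\gamma^\varepsilon$ whose ends are within $2\delta$ of $o$ and $d$. The $\varepsilon$-squares centered at their pairs of abscissae $(s,t)$ carry a fixed nonzero absolutely continuous measure on $\mathbb R^2$. There are therefore at least $c\varepsilon^{-2}$ such pairs. The sum $s+t$ takes $O(1/\varepsilon)$ values, so $k\ge c/\varepsilon$ distinct pairs have the same sum. Choose one trip $(o_j,d_j)$ for each of them.

   The translates $\Sigma+(\theta,-\theta)$, $\theta\in\varepsilon\mathbb Z$, are pairwise disjoint, since $x+y$ increases strictly along $\Sigma$. The node $o_j$ lies on the first leg of a translate with parameter $\theta_j$, and $d_j$ lies on the last leg of one with parameter $\theta'_j$. Here $|\theta_j|,|\theta'_j|\le3\delta$, and $\theta_j+\theta'_j$ is independent of $j$.

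   Follow these translates from $o_j$ to the bottom of $Z$, and from the top of $Z$ to $d_j$. Since $\theta_j+\theta'_j$ is constant, the entrance and exit columns are nested. We obtain a $(k,n)$-ladder with $n\ge\delta/\varepsilon$, and with at least $\delta/\varepsilon$ lattice lines between $s_1$ and $t_1$. By Lemma 5.3, every local formulation has at least $c\varepsilon^{-3}$ unknowns. □

## 6. The long-term variant

Suppose now that only the marginals $\mu_0,\mu_1$ are prescribed. On the network, the second sum in (2.1) is minimized over all plans with marginals $\mu_0^\varepsilon,\mu_1^\varepsilon$. By Kantorovich duality, this minimum is the maximum of $\sum_xU(x)(\mu_1^\varepsilon(x)-\mu_0^\varepsilon(x))$ under (5.3). One unknown per node is therefore enough for all marginals, in contrast with Theorem 3.4.

In the continuous problem, assume that an admissible flow exists. By [5] and [11, Theorem 2.1], the long-term value equals the minimum of

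$$\mathcal E_h(\mathbf j)=\sum_{i=1}^4\int_\Omega\Big((a_i+h_i)(\mathbf j\cdot v_i)_++\frac1q(\mathbf j\cdot v_i)_+^q\Big)$$

over the fields $\mathbf j\in L^q(\Omega,\mathbb R^2)$ with $\operatorname{div}\mathbf j=\mu_0-\mu_1$ and zero normal flux. This excludes the phenomenon of Theorem 3.1.

**Proposition 6.1.** *Let two tolls agree on an open set $B\subset\Omega$. If their long-term equilibrium flows agree in $B$ outside a compact subset of $B$, then they agree in all of $B$.*

*Proof.* For an optimal flow $m$, the field $\mathbf j=\sum_im_iv_i$ is admissible and $m_i\ge(\mathbf j\cdot v_i)_+$. By equality of the values, $\mathbf j$ is the unique minimizer of the strictly convex functional $\mathcal E_h$, and $m_i=(\mathbf j\cdot v_i)_+$.

Let $\mathbf j,\mathbf j'$ correspond to the two tolls. By assumption, $(\mathbf j-\mathbf j')1_B$ has compact support in $B$, and it is divergence free. Exchanging $\mathbf j$ and $\mathbf j'$ on $B$ thus gives two admissible fields. The sum of the two energies is unchanged, because the tolls agree on $B$. Both new fields are therefore minimizers, and uniqueness gives $\mathbf j=\mathbf j'$ on $B$. □
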